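# A Simple Intractability Proof for Nearest Neighbor Data Domain Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Nearest Neighbor Domain Description rule accepts an object when the $L_r$ norm of its $k$ smallest distances to a reference set does not exceed a threshold. Angiulli showed that, for finite $r$, deciding whether a small subset classifies the reference objects as the whole set does is NP-complete. This work gives a proof in which no norm is evaluated: each direction is a coordinatewise comparison with a fixed vector. The same argument covers every fixed $k\ge 1$ and every fixed $r\in\{1,2,\ldots,\infty\}$, for metrics given as tables of distances. The original reduction for finite $r$, which overlooks subsets of fewer than $k$ objects, is also repaired, and its verification is shortened.

**Index Terms**—Data domain description, data condensation, nearest neighbor rule, NP-completeness, dominating set.

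## 1 Introduction

A one-class classifier is built from examples of a single class and must tell the members of that class from all other objects. The Nearest Neighbor Domain Description rule (NNDD) [1] does so by measuring the distances from an object to its $k$ nearest examples and comparing their $L_r$ norm with a threshold. Since the examples must be stored and searched, it is desirable to keep as few as possible without changing the decision on any of them. Theorem 1 of [1] states that, for every finite $r$, the associated decision problem is NP-complete.

The contribution of this work is a proof of that theorem without its norm calculations. The instances are arranged so that only one question matters: does an object have $k$ selected objects within distance one? The norm enters only through its monotonicity and the inequality
$$\|(1,\ldots,1,1)\|_r<\|(1,\ldots,1,2)\|_r .$$
Thus a single argument handles every fixed $k$ and $r$, including $r=\infty$ with $k\ge2$, which is not covered in [1]. The only external result used is the NP-completeness of the Dominating Set Problem.

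Section 2 reviews earlier work. Section 3 defines the problem and proves the theorem. Section 4 compares the proof with the original one, and Section 5 concludes.

## 2 Related Work

The relevant literature falls into two groups: condensation for one-class classification, and domination in graphs.

The closest work is [1], from which the problem and the choice of reducing from Dominating Set are taken. The encoding of a graph by distances one and two, also used there, is a standard tool for location problems [6]. A later paper [2] studies a related prototype-based rule and shows that its minimum consistent subset is, in general, not approximable within a constant factor.

A $k$-tuple dominating set of a graph contains at least $k$ vertices of every closed neighborhood. Finding a smallest one is NP-hard [7], [8]. When $r=\infty$ and all reference objects are accepted, NNDD condensation is exactly this problem, so hardness for $r=\infty$ alone should not be regarded as new. Adding $k-1$ vertices adjacent to all others is a known device in multiple domination; see, for example, [3], [4]. Taking disjoint copies of an instance to absorb an additive constant is also classical [5, Ch. 6]. Here the two devices are combined so that the choice of norm becomes irrelevant.

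## 3 The NNDD Rule and Its Condensation

Let $D$ be a finite set of objects with a metric $\mathrm d$. Let $k$ be a positive integer, $\theta$ a positive threshold, and $r\in\{1,2,\ldots,\infty\}$.

For $S\subseteq D$ and $p\in D$, the vector $\delta_S(p)$ lists the $k$ smallest distances from $p$ to the members of $S$, in nondecreasing order and with repetitions. As in [1], the distance $\mathrm d(p,p)=0$ is included when $p\in S$, and the missing entries are $+\infty$ when $|S|<k$. The set $S$ *accepts* $p$ if $\|\delta_S(p)\|_r\le\theta$, and *rejects* $p$ otherwise. It is a *reference consistent subset* if it accepts the same objects of $D$ as $D$ itself.

Given an integer $m$ with $1\le m\le|D|$, the problem $\langle D,\mathrm d,k,\theta,r,m\rangle$ asks whether there is a reference consistent subset of at most $m$ objects. The distances are given as a table of rational numbers, and $\theta$ is rational.

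A set of vertices of a graph *dominates* a vertex if it contains that vertex or one of its neighbors. A *dominating set* dominates all vertices. The *Dominating Set Problem* asks, for a graph $G$ with $n$ vertices and an integer $1\le h\le n$, whether $G$ has a dominating set of size at most $h$. It is NP-complete [5].

Inequalities between vectors are meant coordinatewise. If $0\le x\le y$, then $\|x\|_r\le\|y\|_r$.

**Theorem 1.** For every fixed $r\in\{1,2,\ldots,\infty\}$, the problem $\langle D,\mathrm d,k,\theta,r,m\rangle$ is NP-complete. It remains so for every fixed $k\ge1$, even if all nonzero distances are $1$ or $2$.

**Proof.** (Membership) Guess $S$, and test each object against $S$ and against $D$. A set of fewer than $k$ objects rejects everything. For larger sets, sort the distances and compare the sum of the $r$th powers of the first $k$ with $\theta^r$ or, if $r=\infty$, the $k$th distance with $\theta$. This takes polynomial time.

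(Hardness) Fix $k$, and fix a rational constant $\theta$ such that, for vectors of length $k$,
$$\|(1,\ldots,1,1)\|_r\le\theta<\|(1,\ldots,1,2)\|_r .$$

Given $(G,h)$, let $G'$ consist of $k$ disjoint copies of $G$. Let $D$ consist of the vertices of $G'$ and $k-1$ further objects, called *hubs*. Two distinct objects are at distance $2$ if they are nonadjacent vertices of $G'$, and at distance $1$ otherwise. This is a metric, since $2\le1+1$. Put $m=kh+k-1$, which is at most $|D|$. The instance is built in polynomial time.

Any set $S$ containing the hubs and a dominating set of $G'$ accepts every $p\in D$. Indeed, the $k-1$ hubs and at least one vertex of $S$ lie within distance $1$ of $p$, so $\delta_S(p)\le(1,\ldots,1)$. This applies to $S=D$, and hence a subset is reference consistent iff it accepts every object.

($\Rightarrow$) If $G$ has a dominating set of size at most $h$, then its $k$ copies and the hubs form a reference consistent subset of size at most $m$.

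($\Leftarrow$) Let $S$ be reference consistent with $|S|\le m<k(h+1)$. Some copy of $G$ contains at most $h$ members of $S$, and these dominate that copy. Otherwise, some vertex $v$ of the copy would be at distance $2$ from every member of $S$ other than the at most $k-1$ hubs, which are at distance $1$. Then $\delta_S(v)\ge(1,\ldots,1,2)$, and $S$ would reject $v$. □

In the statement of [1], $k$ belongs to the instance, so the case $k=1$ already proves it. In that case there is one copy and no hub, and the reduction coincides with that of [1]. The copies and hubs serve to obtain hardness for each fixed $k$.

## 4 Comparison with the Original Proof

The reduction of [1] takes the vertices of $G$ as objects, with distance $1$ on edges and $2$ on nonedges, and sets $m=h$. Its threshold is $(1+2^r(k-1))^{1/r}$. Four norm estimates follow: one for the whole reference set, one for a selected vertex, one for an unselected dominated vertex, and one for an undominated vertex.

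That proof is already short, so the gain is necessarily modest, and the instances of Section 3 are about $k$ times larger. In exchange, three things are removed.

- **The calculations.** No power sum is estimated, and selected and unselected vertices need no separate treatment. The objects, distances, and size bound do not depend on $r$.

- **The restriction to finite $r$.** The original reduction must separate $(1,2,\ldots,2)$ from $(2,\ldots,2)$. The $L_\infty$ norm cannot do so when $k\ge2$. The two vectors of Section 3 are separated by every $L_r$ norm.

- **An exceptional case.** The equivalence claimed in [1] can fail when $m<k$. If $G$ is a single edge, $k=2$, and $m=1$, then either vertex dominates $G$, and the whole set accepts both vertices. However, a singleton rejects both, since its distance vectors contain $+\infty$. In Section 3, the hubs supply the $k$ neighbors automatically.

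For finite $r$, the last defect is easily repaired, and comparing vectors shortens the original verification as well. Add $k$ isolated vertices to $G$, put $m=h+k$, keep the original distances, and choose a rational $\theta$ with
$$\|(1,2,\ldots,2)\|_r\le\theta<\|(2,\ldots,2)\|_r .$$
Every dominating set $S$ contains the $k$ new vertices, so $\delta_S(v)\le(1,2,\ldots,2)$ for all $v$. If instead $S$ does not dominate $v$, then $\delta_S(v)\ge(2,\ldots,2)$. Since $D$ itself is dominating, the reference consistent subsets are exactly the dominating sets of the enlarged graph, whose minimum size exceeds that of $G$ by $k$.

## 5 Conclusions

The NP-completeness of minimum reference consistent subset selection for the NNDD rule has been proved by two vector comparisons and the pigeonhole principle, for every fixed $k\ge1$ and $r\in\{1,2,\ldots,\infty\}$. As in [1], the result concerns general finite metric spaces. Data lying in a Euclidean space of fixed dimension would require a different reduction.
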